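# Summing the Walks: Subexponential Quantum Partition Functions Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubey, Sehanobish and Choromanski estimate the partition function $\mathcal Z=\operatorname{tr}e^{-\beta H}$ of $n$ spins of degree $d$ in small memory from $\exp(O(\beta nd))$ random walks. For fixed $\beta$ and $d$, the best known running time is the randomized $2^{O(n/\log^{1/4}n)}$ of Guo, Cheng, Rebentrost and Pan, who ask whether subexponential time can be reached deterministically. Using the same tensor contraction theorem as they do, we give a deterministic algorithm with running time $2^{n/(\log n)^{1/2-o(1)}}$ and relative error $2^{-n/\log^2n}$. We also give a deterministic subexponential algorithm for every extensive local spin Hamiltonian on an arbitrary graph, which answers their question for spin partition functions. Finally, for stoquastic models we construct an unbiased branching estimator whose cost is at most $2^n$ times a polynomial, down to inverse-polynomial temperature. All three algorithms use polynomial space.

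## 1 Introduction

The partition function $\mathcal Z=\operatorname{tr}e^{-\beta H}$ determines the thermodynamics of a quantum spin system. Since $H$ has $2^n$ rows, even storing one vector takes exponential memory. The Hypercube Walk Estimator (HWE) of Dubey, Sehanobish and Choromanski [1] avoids this by sampling local walks with halting probability $p$. Their Theorem 3.1 shows that
$$O\Big(\epsilon^{-2}\delta^{-1}\exp\big(O(\beta nd/\sqrt{1-p})\big)\Big)$$
samples give relative error $\epsilon$ with probability $1-\delta$.

Guo, Cheng, Rebentrost and Pan [2] obtain a stronger bound. When $\beta$ times the total interaction strength is $O(n)$, their randomized algorithm reaches inverse-polynomial relative error in time $2^{O(n/\log^{1/4}n)}$ and polynomial space. The exponent balances the size of a sampled tensor network against the sampling variance. We replace sampling by expansions whose truncation error is small relative to $\mathcal Z$.

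**Setting and Models.** Let $H=\sum_{e=1}^Tc_eP_e$, where the $P_e$ are distinct non-identity Pauli strings on at most $k$ sites, and $\beta>0$ and the $c_e\ne0$ are rational. Absorbing signs into the strings, write
$$K=-\beta H=\sum_ea_eP_e,\qquad a_e=\beta|c_e|,\qquad b=\sum_ea_e .$$
Since $K$ is traceless, $\mathcal Z\ge2^n$. We call $H$ *stoquastic* if its off-diagonal entries are real and nonpositive. The transverse field Ising (TFIM), Sherrington–Kirkpatrick (SK) and XXZ models of [1] have $k=2$.

Constants may depend on $k$, and $\log$ has base 2. Running times omit a factor polynomial in the input length.

**Contributions.**

- **A smaller exponent, without randomness.** At bounded degree and fixed temperature, the saving in the exponent rises from $\log^{1/4}n$ to $(\log n)^{1/2-o(1)}$. The error falls from $1/\mathrm{poly}(n)$ to $2^{-n/\log^2n}$ (Theorem 3.2).
- **Arbitrary graphs.** Whenever $b=O(n)$, deterministic time $2^{o(n)}$ suffices, with no assumption on degrees or signs (Theorem 3.3).
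- **Low temperature.** For stoquastic models, an unbiased estimator replaces $\exp(O(\beta nd))$ by $(1+\tanh O(\beta d))^n<2^n$ (Theorem 3.5).

The first two running times use the contraction theorem stated as Proposition 3.1. The third does not.

**Organization.** Section 2 reviews earlier work. Section 3 gives the algorithms and applies them to the three models. Section 4 compares the bounds. Proofs are in Appendices A–C, and limitations are in Appendix D.

## 2 Related Work

**Subexponential contraction.** Recent manuscripts refuting the exponential time hypothesis show that sparse tensor networks can be contracted in subexponential time [3, 4, 5]. The application to quantum partition functions is due to Guo et al. [2], the closest earlier work. They sample products of local factors, in the spirit of random compilation [6], and leave the deterministic case open.

**General-purpose methods.** Stochastic trace estimation takes exponential time and space [7]. The recursion of Aaronson and Chen [8] takes time $2^{O(n\log n)}$ in polynomial space. Le Gall [9] obtains time $2^{O(n)}$ in polynomial space for ground energies at constant precision. Polynomial time is known in restricted regimes, such as high temperature or strong transverse field [10, 11].

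**Series and tensor network methods.** Compressing imaginary time by listing when each interaction acts is an idea of Molnar, Schuch, Verstraete and Cirac [12]. Our use of truncated Taylor series recalls Barvinok's method [13], but we expand the trace itself and need no zero-free region. The greedy selection in Appendix B is the method of pessimistic estimators [14].

**Quantum Monte Carlo.** Bravyi [15] analyzed branching walks for stoquastic ground energies, given a guiding state. Depth-first branching appears in Grassberger's work [16]. A depolarizing argument is used to count low-energy states in [17]. Theorem 3.5 combines these ideas to bound the cost of a trace with no guiding state and no known ground energy.

## 3 Summing the Walks

Each Pauli string moves a basis state to a multiple of another, so the exponential series is a sum over walks. An *event* is a pair $(e,t)\in[T]\times[0,1)$, and a *walk* $\omega$ is a finite set of events. Let $P_\omega$ be the time-ordered product of its strings. Then
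$$\mathcal Z=\sum_{m\ge0}\sum_{e_1,\dots,e_m}\int_{0<t_1<\dots<t_m<1}a_{e_1}\cdots a_{e_m}\operatorname{tr}(P_{e_1}\cdots P_{e_m})\,dt=:\int\operatorname{tr}P_\omega\,d\mu(\omega).\tag{1}$$
Here $e^{-b}\mu$ is the law of a Poisson process of intensity $a_e\,dt$.

### 3.1 The Estimators

We use the following result in the form in which it is applied in [2].

**Proposition 3.1** (Boolean tensor contraction, [3, Theorem D.1]; see also [4, 5]). *A closed tensor network with $m$ binary wires and bounded-arity tensors with Gaussian rational entries can be evaluated deterministically in polynomial space, in time $2^{O(m/\sqrt{\log m})}$ times a polynomial in its description length.*

Suppose that $|c_e|\le1$ and that each site lies in at most $d$ terms. Set
$$D=d\lceil\beta\rceil,\qquad \ell=\log\log n,\qquad c=\lceil4(k+1)\ell\rceil,\qquad R=2^c .$$
Cut $[0,1)$ into $DR$ equal *ticks*, and define two kinds of *cell*.

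- A *term cell* is $\{e\}\times I$, where $I$ is one of $\lceil\beta\rceil$ equal subintervals of $[0,1)$. It is *bad* if it holds more than $c$ events.
- A *site cell* is $\{e:P_e\text{ acts on }q\}\times I$, where $q$ is a site and $I$ is one of $D$ equal subintervals. It is *bad* if two of its events share a tick.

Let $N_v$ be the number of events in cell $v$, and put $W(\omega)=\sum_{v\text{ bad}}N_v$. Outside bad cells, times can be rounded to ticks with no error. We sum exactly over all walks with $W\le r$, where $r=\lceil CDn/\log^2n\rceil$ for a large constant $C$.

> **Algorithm 1: Truncated Walk Sum**
>
> 1. Enumerate the *records*. A record is a set $S$ of cells together with a time-ordered list of the (term, tick) pairs of the events in their union. The list must make every cell of $S$ bad and satisfy $\sum_{v\in S}N_v\le r$.
> 2. For each record, contract one network that sums over the remaining events, subject to no other cell being bad.
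> 3. Return the total.

**Theorem 3.2** (Bounded degree). *If $D\le\log n$, Algorithm 1 computes $\mathcal Z$ to relative error $2^{-n/\log^2n}$ from $2^{O(Dn/\log n)}$ networks with $O(Dn\ell^4)$ wires each. By Proposition 3.1, it runs deterministically in polynomial space and time*
$$\exp\left(O\left(\frac{\lceil\beta\rceil\,nd\,(\log\log n)^4}{\sqrt{\log n}}\right)\right).$$
*(Proof in Appendix A.)*

An arbitrary graph may have far more than $n$ terms, and a single site may carry a constant fraction of $b$. In that case we deterministically construct a short product of local factors, and recover $\mathcal Z$ from it by two Taylor expansions.

**Theorem 3.3** (Arbitrary graphs). *Let $s=n+\lceil b\rceil$ and $\epsilon=s^{-O(1)}$. Using Proposition 3.1, $\mathcal Z$ can be computed to relative error $\epsilon$ deterministically, in polynomial space and time*
$$\exp\Big(O\big(s/(\log s)^{1/(14k+5)}\big)\Big).$$
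*(Proof in Appendix B.)*

The same bound holds for the thermal expectation of a local Pauli string $P$, to inverse-polynomial additive error. This expectation is the derivative at $0$ of $t\mapsto\ln\operatorname{tr}e^{K+tP}$. The second derivative lies in $[0,1]$, so a finite difference suffices.

When $b$ is much larger than $n$, we return to sampling. Let $H$ be stoquastic and let $\lambda\ge b$. The matrix $A=(K+bI)/\lambda$ is symmetric and entrywise nonnegative, with row sums at most 2.

> **Algorithm 2: Branching Walk Estimator**
>
> 1. Draw $L\sim\mathrm{Poisson}(\lambda)$ and place one particle at a uniform basis state $x$.
> 2. A particle at $y$ makes two independent trials. Each produces a child at $y'$ with probability $A_{yy'}/2$, and no child with the remaining probability.
> 3. Explore $L$ generations depth first, and let $Y$ count the particles of generation $L$ at $x$.
> 4. Return $\hat{\mathcal Z}=2^ne^{\lambda-b}Y$.

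**Proposition 3.4** (Unbiasedness). *For every $\lambda\ge b$, $\mathbb E\hat{\mathcal Z}=\mathcal Z$.*

*Proof.* The mean offspring matrix is $A$, so $\mathbb E[Y\mid x,L]=(A^L)_{xx}$. Averaging gives $\mathbb EY=2^{-n}e^{-\lambda}\operatorname{tr}e^{\lambda A}=2^{-n}e^{b-\lambda}\mathcal Z$. □

Let $H_j$ be the sum of the terms of $H$ that act on exactly $j$ sites.

**Theorem 3.5** (Stoquastic models). *Let $H$ be stoquastic, and let a number $\Lambda\ge\beta\sum_jj\|H_j\|$ be given; $\Lambda=kb$ always qualifies. Then $\mathcal Z$ can be estimated to relative error $\epsilon$ with probability $1-\delta$ in time*
$$\big(1+\tanh(\Lambda/n)\big)^n\,\epsilon^{-2}\,\mathrm{poly}\big(n,b,\log\tfrac1{\epsilon\delta}\big)$$
*and space $\mathrm{poly}(n,b,\log\frac1{\epsilon\delta})$. (Proof in Appendix C.)*

### 3.2 Adaptation for TFIM

Let $H=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_ih_iX_i$ with $h_i\ge0$. If the coefficients are bounded by 1 and the coupling graph has maximum degree $d_0$, Theorem 3.2 applies with $d=d_0+1$. The time is subexponential as long as $d\lceil\beta\rceil=o(\sqrt{\log n}/\ell^4)$.

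The model is stoquastic for all signs of $J_{ij}$. Theorem 3.5 therefore gives time $2^n\epsilon^{-2}$, up to polynomial factors, on any graph and for any $b=\mathrm{poly}(n)$.

### 3.3 Adaptation for the SK Model

For $J_{ij}\sim\mathcal N(0,J_0^2/n)$ with bounded fields and fixed $\beta$, we have $b=\Theta(n^{3/2})$ with high probability. This lies outside the subexponential regime of [2].

Let $\bar h$ be the mean field strength and $J$ the symmetric coupling matrix. Since $\|H_2\|\le n\|J\|/2$, we may take $\Lambda=\beta n(\bar h+\|J\|)$. As $\|J\|\to2J_0$ in probability, the base of the exponential in Theorem 3.5 tends to $1+\tanh(\beta(\bar h+2J_0))$. This is below 2 at every temperature, whereas the base in the HWE bound grows exponentially with $\beta$.

### 3.4 Adaptation for the XXZ Model

Let $H=\sum_{i<j}J_{ij}(X_iX_j+Y_iY_j+\Delta Z_iZ_j)$. Theorems 3.2 (with $d=3d_0$) and 3.3 make no assumption on signs, so they cover frustrated couplings. Theorem 3.5 applies when all $J_{ij}\le0$. It also applies to bipartite antiferromagnets, after conjugating by $Z$ on one side of the bipartition.

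## 4 Comparison of Bounds

Our results are theoretical, so we compare proved polynomial-space running times, omitting polynomial factors.

| Regime | HWE [1] | Best earlier bound known to us | This paper |
|---|---|---|---|
| Fixed $\beta$ and $d$ | $2^{O(n)}$ | $2^{O(n/\log^{1/4}n)}$, randomized [2] | $2^{O(n\ell^4/\sqrt{\log n})}$, deterministic |
| Any graph, $b=O(n)$ | $2^{O(n)}$ | $2^{O(n/\log^{1/4}n)}$, randomized [2] | $2^{O(n/\log^{1/(14k+5)}n)}$, deterministic |
| Stoquastic, $b=\mathrm{poly}(n)$ | $2^{O(b)}$ | $2^{O(n\log n)}$, by the method of [8] | at most $2^n$, randomized |

## 5 Conclusion

At fixed temperature, partition functions of extensive local spin systems can be approximated deterministically in subexponential time and polynomial space. At bounded degree, the exponent is within a power of $\log\log n$ of the known exponent for contracting a single linear-size network. For stoquastic systems, lowering the temperature never pushes the base of the exponential above 2.

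## A Proof of Theorem 3.2

Put $s=Dn$ and $\kappa=k+1$, and assume $n$ is large. There are at most $2s$ cells, each of intensity at most 1, and each event lies in at most $\kappa$ cells.

We use two standard inequalities.

- *Hölder's inequality for Schatten norms.* If the $V_j$ are unitary and the $\tau_j>0$ sum to 1, then $|\operatorname{tr}\prod_jM_jV_j|\le\prod_j\|M_j\|_{1/\tau_j}$.
- *Finner's inequality* [18]. If the $f_v$ are functions of independent variables, and each variable affects at most $\kappa$ of them, then $\mathbb E\prod_v|f_v|\le\prod_v(\mathbb E|f_v|^\kappa)^{1/\kappa}$.

**Step 1: the truncation error.** Define
$$G(z)=\int z^{W(\omega)}\operatorname{tr}P_\omega\,d\mu=\sum_{j\ge0}G_jz^j .$$
This function is entire because $W\le\kappa|\omega|$, and $G(1)=\mathcal Z$. Fix $|z|\le2$ and write
$$z^W=\prod_v(1+f_v)=\sum_S\prod_{v\in S}f_v,\qquad f_v=(z^{N_v}-1)\mathbf 1[v\text{ bad}].$$

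Under the Poisson law, a term cell is bad with probability at most $1/(c+1)!\le2^{-c}$. A site cell is bad with probability at most $R\cdot R^{-2}=2^{-c}$. Since $|f_v|\le3^{N_v}\mathbf 1[v\text{ bad}]$, Cauchy–Schwarz gives
$$(\mathbb E|f_v|^\kappa)^{1/\kappa}\le(\mathbb E\,9^{\kappa N_v})^{1/(2\kappa)}\,2^{-c/(2\kappa)}\le C_0/\log^2n\tag{2}$$
for a constant $C_0$.

Fix a set $S$ of cells with union $U$, whose intensity is at most $|S|$. The product $\prod_{v\in S}f_v$ depends only on the events in $U$. Hold these fixed and integrate over the events outside $U$.

To do so, cut time at the fixed events and at the multiples of $1/D$. A piece of length $\tau_j$ contributes $e^{\tau_jK_j}$, where $K_j$ is $K$ without the terms that lie in $U$ during that piece. The fixed events contribute unitaries. By Weyl's inequality,
$$\|e^{\tau_jK_j}\|_{1/\tau_j}=(\operatorname{tr}e^{K_j})^{\tau_j}\le\mathcal Z^{\tau_j}e^{\tau_j\|K-K_j\|},$$
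and $\sum_j\tau_j\|K-K_j\|\le|S|$. Hölder's inequality therefore bounds the integrated trace by $\mathcal Ze^{|S|}$.

The measure on the events in $U$ is at most $e^{|S|}$ times their Poisson law. The restrictions of the process to the sets $\{e\}\times[j/D,(j+1)/D)$ are independent, and each affects at most $\kappa$ cells. Finner's inequality and (2) now give
$$|G(z)|\le\mathcal Z\sum_S\Big(\frac{e^2C_0}{\log^2n}\Big)^{|S|}\le\mathcal Z\exp\Big(\frac{2e^2C_0s}{\log^2n}\Big).$$
By Cauchy's estimate, $\sum_{j>r}|G_j|$ is at most $2^{-r}$ times this bound. If the constant in $r$ is large enough, then
$$\Big|\mathcal Z-\int_{W\le r}\operatorname{tr}P_\omega\,d\mu\Big|\le2^{-n/\log^2n}\mathcal Z .$$

**Step 2: the records.** Almost every walk with $W\le r$ has exactly one record in which $S$ is its set of bad cells. A record has at most $r$ cells and $r$ listed events, so there are $n^{O(r)}=2^{O(s/\log n)}$ records. Discard those whose list already makes a cell outside $S$ bad.

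If the list has $m_t$ events in tick $t$, integrating their times gives the factor
$$\prod_{\text{listed}}\frac{a_e}{DR}\ \prod_t\frac1{m_t!}.\tag{3}$$

An unlisted event lies only in cells that are not bad. Hence no other event in its tick shares a site with it, and it commutes with all of them. Integrating its time gives exactly $a_e/(DR)$. What remains is a finite sum, in which each term cell chooses a set of at most $c$ ticks for its unlisted events.

**Step 3: one network per record.** Encode each chosen set by $c$ fields, each holding a presence bit and a tick of $O(\ell)$ bits. Require increasing ticks, with unused fields last and equal to zero, so that the encoding is unique. There are $O(s\ell)$ fields. Build a Boolean circuit with three parts.

1. Check the encodings, and check that each term cell outside $S$ has at most $c$ events, counting listed ones. This takes $O(s\ell^2)$ gates.
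2. Check that no unlisted event lies in a cell of $S$. Each such cell meets at most $d$ term cells, so this takes $O(rd\ell^2)=O(s\ell^2)$ gates.
3. At each site, collect the at most $Dc$ fields of the terms acting there. Add one constant item for each tick that contains listed events on the site, carrying their ordered product on that site. Sort the present items by tick, reject if two share a tick, and multiply their single-site Pauli operators in order.

In part 3, a site has at most $Dc+DR=2^{O(\ell)}$ items, and there are $O(s\ell)$ items in total. Batcher's sorting network uses $O(\ell^2)$ comparators per item, each with $O(\ell)$ gates. The whole circuit therefore has $O(s\ell^4)$ gates.

Replace gates, fan-outs and acceptance conditions by their 0–1 tensors. Give each presence bit weight 1 when it is zero and $\pm a_e/(DR)$ when it is one, using the sign of $P_e$. Attach to each site a constant-size tensor that returns the trace of its $2\times2$ product.

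The trace of a tensor product is the product of the traces. So this network, multiplied by (3), equals the contribution of the record. It has $O(s\ell^4)$ wires and Gaussian rational entries. Applying Proposition 3.1 to one record at a time proves the theorem. □

## B Proof of Theorem 3.3

We may assume that $s$ is large and $n\ge k$. Pad each term with identities so that it has exactly $k$ sites. It is then a tensor product of $k$ *letters* from $\{\pm I,\pm X,\pm Y,\pm Z\}$.

Let $Q$ be the least power of two exceeding $Cs^3/\epsilon$, for a large constant $C$. A *slot* is a pair $j=(t,e)\in[Q]\times[T]$, and $t$ is its *round*. Order the slots lexicographically and put $P_j=P_e$. For a complex vector $w$ indexed by slots, define
$$F(w)=\operatorname{tr}\prod_je^{w_jP_j},\qquad w^*_{(t,e)}=a_e/Q .$$
Since $P=-\mathrm i\,e^{\mathrm i\pi P/2}$, derivatives of $F$ are again values of $F$:
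$$\partial^\gamma F(w)=(-\mathrm i)^{|\gamma|}F(w+\mathrm i\pi\gamma/2).\tag{4}$$

**Lemma B.1.** *We have $|F(w^*)-\mathcal Z|\le\epsilon\mathcal Z/4$. For real $\nu$ with $\|\nu\|_1\le s^2$, we have $|F(w^*+\mathrm i\nu)|\le2\mathcal Z$.*

*Proof.* Let $\nu_t$ be the $\ell_1$ norm of $\nu$ in round $t$. Move the unitary factors of that round to its right end. This replaces each $P_e$ by a unitary conjugate within distance $2\nu_t$ of it. Comparing first-order terms shows that the round equals $e^{K/Q}(I+E_t)V_t$, with $V_t$ unitary and
$$\|E_t\|=O(b\nu_t/Q+b^2/Q^2).$$
Thus $\sum_t\|E_t\|=O(s^3/Q)$. As $\|e^{K/Q}\|_Q=\mathcal Z^{1/Q}$, Hölder's inequality bounds the trace by $\mathcal Z\prod_t(1+\|E_t\|)\le2\mathcal Z$.

For $\nu=0$ we have $V_t=I$. Expanding in the $E_t$ and applying Hölder to each term bounds the error by $\mathcal Z\big(\prod_t(1+\|E_t\|)-1\big)\le\epsilon\mathcal Z/4$. □

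**Windows and sketches.** Let $\rho\le\lceil\log^2s\rceil$ be an integer larger than a suitable constant. For a site $q$, put $g_q=\sum_{e\ni q}a_e$. Split the rounds into $m_q$ equal consecutive blocks, where $m_q$ is the least power of two that is at least $\max(1,\rho^2g_q)$.

A *window* on $q$ is the set of slots in one block whose term contains $q$. Write $w(v)=\sum_{j\in v}w_j$. There are $O(\rho^2s)$ windows, each satisfies $w^*(v)\le\rho^{-2}$, and each slot lies in exactly $k$ of them.

Introduce a variable $\xi_{v,\sigma}$ for each window $v$ and letter $\sigma$. Put $\xi^j=\prod_{v\ni j}\xi_{v,\sigma(j,v)}$, where $\sigma(j,v)$ is the letter of $P_j$ on the site of $v$. Define
$$\operatorname{disc}_\rho(x)=\max_{|\xi_{v,\sigma}|\le1}\Big|\sum_jx_j\xi^j\Big| .$$
A vector $w\ge0$ is a *$\rho$-sketch* if
$$w(v)\le2k\,w^*(v)\ \text{ for all windows }v,\qquad \operatorname{disc}_\rho(w-w^*)\le s\rho^{-2k-1}.$$
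Every sketch has $\|w\|_1\le2kb$, and $w^*$ is itself a sketch. The windows are nested, so a $\rho$-sketch is also a $\rho'$-sketch for $\rho'\le\rho$.

**Lemma B.2.** *A $\rho$-sketch with $O(s\rho^{7k+1})$ nonzero entries can be found deterministically in time $2^{O(s/\rho)}$ and polynomial space.*

*Proof.* Split the windows into $\rho^3$ groups of size $O(s/\rho)$, and classify each slot by the groups of its $k$ windows. There are at most $\rho^{3k}$ classes, each involving $O(s/\rho)$ variables.

Fix a nonempty class of $w^*$-mass $m$, and let $\pi=w^*/m$ on that class. Let $\Phi$ consist of the functions $j\mapsto\pm\operatorname{Re}\xi^j$ and $j\mapsto\pm\operatorname{Im}\xi^j$, as the variables range over $\{\pm1,\pm\mathrm i\}$. Then $|\Phi|=2^{O(s/\rho)}$. Let $\eta=c_0\rho^{-2k-1}$ for a small constant $c_0$, and let $h=\lceil\eta^{-2}\ln|\Phi|\rceil$.

Choose slots $j_1,\dots,j_h$ in the class one at a time, each minimizing the current value of
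$$\sum_{\phi\in\Phi}\prod_a\big(1+\eta(\phi(j_a)-\mathbb E_\pi\phi)\big).$$
This potential is computed by enumerating $\Phi$. A $\pi$-random choice preserves it in expectation, so it never exceeds $|\Phi|$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every $\phi\in\Phi$ satisfies
$$\frac1h\sum_a\phi(j_a)-\mathbb E_\pi\phi\le\frac{\ln|\Phi|}{\eta h}+4\eta\le5\eta .$$

Give each choice weight $m/h$ and sum over the classes to obtain $w'$. Its support has size $O(\rho^{3k}\eta^{-2}s/\rho)=O(s\rho^{7k+1})$. The monomials $\xi^j$ are multilinear of degree $k$, and the unit disc lies in $\sqrt2\operatorname{conv}\{\pm1,\pm\mathrm i\}$. Hence
$$\operatorname{disc}_\rho(w'-w^*)\le\Gamma:=10\cdot2^{k/2}\eta b .$$

Let $U$ be the union of the windows with $w'(v)>2k\,w^*(v)$. Each slot lies in $k$ windows, so $w'(U)\ge2w^*(U)$. Now compare two assignments: all variables equal to one, and the same with the variables of these windows set to zero. This gives $|w'(U)-w^*(U)|\le2\Gamma$, so $w'(U)\le4\Gamma$.

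Setting $w'$ to zero on $U$ enforces the window condition and leaves discrepancy at most $5\Gamma$. For small $c_0$, the result is a sketch. □

**Lemma B.3.** *Suppose that $\|u\|_1$ and $\|x\|_1$ are $O(s)$, that $\sum_{j\in v}|x_j|=O(\rho^{-2})$ for every window $v$, and that $\operatorname{disc}_\rho(x)=O(s\rho^{-2k-1})$. Then $|F(u+zx)|\le e^{O(s)}$ for all $|z|\le\rho$.*

*Proof.* Put $y=zx$. Then $\|y\|_1=O(\rho s)$, and each window has $|y|$-mass at most some $\theta=O(1/\rho)$. As $\rho$ is large, $ek\theta\le1/2$. Expand over multisets of slots:
$$F(u+y)=\sum_{\alpha,\gamma}\frac{u^\alpha}{\alpha!}\frac{y^\gamma}{\gamma!}\operatorname{tr}\prod_jP_j^{\alpha_j+\gamma_j}.$$
Call an element of $\gamma$ *free* if it shares no window with another element of $\alpha+\gamma$. Write $\gamma=\tau+\varphi$, where $\varphi$ is the free part. Each element of $\tau$ shares a window with another element of $\alpha+\tau$. Given $\alpha$ and $\tau$, the set $\varphi$ ranges over all sets of slots that share no window with each other or with $\alpha+\tau$.

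*The sum over $\varphi$.* We define a $2\times2$ matrix $M_v$ for each window. If $v$ meets $\alpha+\tau$, set its variables to zero and let $M_v$ be the ordered product of the letters that $\alpha+\tau$ places in $v$. Otherwise, take its variables independent and uniform on the unit circle, and put
$$M_v=I+\rho^{-2}\sum_\sigma\bar\xi_{v,\sigma}\,\sigma .$$
With the windows on each site multiplied in time order,
$$\sum_\varphi y^\varphi\prod_jP_j^{\alpha_j+\tau_j+\varphi_j}=\mathbb E_\xi\Big[\exp\Big(\rho^{2k}\sum_jy_j\xi^j\Big)\bigotimes_q\prod_{v\text{ on }q}M_v\Big].$$
Indeed, each monomial of the tensor product contains at most one conjugated variable per window. The expectation therefore selects exactly the admissible sets $\varphi$ from the exponential, and the powers of $\rho$ cancel.

The exponential has modulus at most $\exp(\rho^{2k+1}\operatorname{disc}_\rho(x))=e^{O(s)}$. The tensor product has norm at most $(1+8\rho^{-2})^{O(\rho^2s)}=e^{O(s)}$. Taking the trace costs a further factor $2^n\le e^s$.

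*The sum over $\tau$.* Join two elements of $\tau$ when they share a window. A singleton component must lie in a window met by $\alpha$, and such slots have total $|y|$-mass at most $k|\alpha|\theta$. By Cayley's formula, the connected ordered $m$-tuples have total weight at most $m^{m-2}\|y\|_1(k\theta)^{m-1}$. Dropping the constraint that different components share no window, the exponential formula gives
$$\sum_\tau\frac{|y|^\tau}{\tau!}\le\exp\Big(k|\alpha|\theta+\|y\|_1\sum_{m\ge2}\frac{m^{m-2}}{m!}(k\theta)^{m-1}\Big)\le e^{|\alpha|+O(s)} .$$

*The sum over $\alpha$.* Finally, $\sum_\alpha e^{|\alpha|}|u|^\alpha/\alpha!=\exp(e\|u\|_1)=e^{O(s)}$. □

The next lemma turns this absolute bound into a bound relative to $\mathcal Z$.

**Lemma B.4.** *Let $w,w'$ be $\rho$-sketches, let $\alpha$ be a multi-index with $|\alpha|\le s$, and let $r\ge0$ be an integer. Then*
$$\Big|F\big(w'+\tfrac{\mathrm i\pi}2\alpha\big)-\sum_{|\gamma|\le r}\frac{(-\mathrm i)^{|\gamma|}(w'-w)^\gamma}{\gamma!}F\big(w+\tfrac{\mathrm i\pi}2(\alpha+\gamma)\big)\Big|\le2^{-r}e^{O(s/\rho)}\mathcal Z .$$

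*Proof.* For $|z|\le2$, write
$$w+z(w'-w)+\mathrm i\pi\alpha/2=w^*+x+\mathrm i\nu$$
with $x$ and $\nu$ real. Then $x=(1-\operatorname{Re}z)(w-w^*)+(\operatorname{Re}z)(w'-w^*)$ satisfies the hypotheses of Lemma B.3, and $\|\nu\|_1=O(s)$.

Consider $g(\zeta)=F(w^*+\mathrm i\nu+\zeta x)/(2\mathcal Z)$ on the half-disc $|\zeta|\le\rho$, $\operatorname{Re}\zeta\ge0$. On the diameter, the imaginary part of the argument has $\ell_1$ norm $O(\rho s)\le s^2$, so $|g|\le1$ by Lemma B.1. On the arc, $|g|\le e^{O(s)}$ by Lemma B.3 and $\mathcal Z\ge1$.

The harmonic measure of the arc at $\zeta=1$ is $\frac4\pi\arctan(1/\rho)$. Since $\ln|g|$ is subharmonic, $|g(1)|\le e^{O(s/\rho)}$.

Thus $z\mapsto F(w+z(w'-w)+\mathrm i\pi\alpha/2)$ is bounded by $e^{O(s/\rho)}\mathcal Z$ on $|z|\le2$. By (4), the sum in the statement is its degree-$r$ Taylor polynomial evaluated at $z=1$. Cauchy's estimate bounds the remainder. □

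**The algorithm.** Set
$$\rho_0=\lceil(\log s)^{1/(14k+4)}\rceil,\qquad\rho_1=\lceil\log^2s\rceil,\qquad r_i=\lceil C's/\rho_i\rceil,$$
with $C'$ a large constant. Use Lemma B.2 to compute a $\rho_0$-sketch $w^{(0)}$ and a $\rho_1$-sketch $w^{(1)}$.

First expand $F(w^*)$ about $w^{(1)}$ to order $r_1$. By Lemma B.4 at scale $\rho_1$, the error is at most $\epsilon\mathcal Z/4$. There are $s^{O(1)}$ slots. So the number of terms and the sum of the moduli of their coefficients are both at most $s^{O(r_1)}=2^{O(s/\log s)}$.

Next expand each resulting value $F(w^{(1)}+\mathrm i\pi\alpha/2)$ about $w^{(0)}$ to order $r_0$. Both vectors are $\rho_0$-sketches and $|\alpha|\le r_1\le s$. The total additional error is therefore at most
$$2^{O(s/\log s)}\,2^{-r_0}e^{O(s/\rho_0)}\mathcal Z\le\epsilon\mathcal Z/4 .$$
The support of $w^{(1)}-w^{(0)}$ has size $m\le s(\log s)^{O(1)}$. Each of these expansions thus has at most $\binom{m+r_0}{r_0}=2^{O(s\log\log s/\rho_0)}$ terms.

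Every remaining value of $F$ is the trace of a product of $O(s\rho_0^{7k+1})$ non-identity $k$-site factors. Since $\rho_0^{7k+2}=\Theta(\sqrt{\log s})$, Proposition 3.1 evaluates it in time $2^{O(s/\rho_0)}$. The product of the norms of these factors is $e^{O(s)}$, as is the sum of the moduli of all coefficients. Rounding their entries to $s^2$ bits therefore adds error at most $\epsilon\mathcal Z/4$.

Sum the terms one at a time and return the real part. The space is polynomial, and the time is $2^{O(s\log\log s/\rho_0)}\le2^{O(s/(\log s)^{1/(14k+5)})}$. □

## C Proof of Theorem 3.5

Let $E_0$ be the ground energy, and put $\lambda_0=\|K+bI\|=b-\beta E_0\in[b,2b]$. Write $p(\lambda)=\mathbb EY=2^{-n}e^{b-\lambda}\mathcal Z$.

**Step 1: cost and variance.** Suppose that $\lambda_0\le\lambda\le2b$, so $\|A\|\le1$. Generation $j$ has expected size $2^{-n}\mathbf 1^\top A^j\mathbf 1\le1$. One sample therefore visits at most $1+2b$ particles in expectation.

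Classify ordered pairs of distinct particles in generation $L$ by their last common ancestor. All entries of powers of $A$ lie in $[0,1]$, so
$$\mathbb E[Y(Y-1)\mid x,L]=\frac12\sum_{j=0}^{L-1}\sum_y(A^j)_{xy}\big((A^{L-j})_{yx}\big)^2\le\frac L2(A^L)_{xx}.$$
Also $\mathbb E[L\operatorname{tr}A^L]=e^{-\lambda}\operatorname{tr}(\lambda Ae^{\lambda A})\le\lambda\,\mathbb E\operatorname{tr}A^L$. Hence
$$\mathbb EY^2\le(1+b)\,p(\lambda).\tag{5}$$

**Step 2: a lower bound on $p(\lambda_0)$.** Take a ground state, and replace each spin independently by the maximally mixed state with probability $2q$, where $q\le1/2$. Call the resulting state $\sigma$.

A Pauli string on $j$ sites is damped by $(1-2q)^j$, so $\beta\operatorname{tr}(\sigma H)\le\beta E_0+2q\Lambda$. The minimum output entropy of depolarizing channels is additive [19]. The entropy of $\sigma$ is therefore at least $n\,\mathsf h(q)$, where $\mathsf h$ is the binary entropy in nats. The Gibbs variational principle gives
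$$\ln\mathcal Z+\beta E_0\ge\max_{0\le q\le1/2}\big(n\,\mathsf h(q)-2q\Lambda\big)=n\ln(1+e^{-2\Lambda/n}).$$
Equivalently,
$$p(\lambda_0)\ge p_0:=\big(1+\tanh(\Lambda/n)\big)^{-n}.\tag{6}$$

**Step 3: choosing $\lambda$.** Try $\lambda=2b,2b-1,\dots$ in turn. At each value, estimate $p(\lambda)$ by a median of means, and stop when the estimate is at least $p_0/5$. By (5), as long as $\lambda\ge\lambda_0$, it takes $O((1+b)\log(2+b)/p_0)$ samples to get additive error $\max(p(\lambda),p_0)/20$ with failure probability at most $1/(20(b+1))$.

Suppose these estimates succeed. If the search continues past $\lambda$, then $p(\lambda)<p_0/4$. By (6), $p(\lambda-1)=e\,p(\lambda)<p(\lambda_0)$, so $\lambda-1>\lambda_0$. The search therefore stops within $b+1$ rounds, at some $\lambda\ge\lambda_0$ with $p(\lambda)\ge3p_0/20$.

At this value, average $O((1+b)/(p_0\epsilon^2))$ fresh samples of Algorithm 2. By (5) and Chebyshev's inequality, the relative error is at most $\epsilon$ with probability at least $19/20$.

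**Step 4: resources.** Abort if $\lambda$ falls below $b$, if the work exceeds a large constant times the expected work bounded above, or if some $L$ exceeds $C(n+b+\log(1/\epsilon))$. By Markov's inequality and the Poisson tail bound, the procedure still succeeds with probability at least $3/4$.

Depth-first exploration stores only one ancestral line, which gives the space bound. The median of $O(\log(1/\delta))$ independent runs succeeds with probability $1-\delta$. □

## D Limitations

The running times in Theorems 3.2 and 3.3 rest, as do those of [2], on Proposition 3.1. That is a recent preprint result, and we do not reprove it. Our reductions to small networks are independent of it. These two algorithms have deterministic error bounds but are not exactly unbiased, and their gains are asymptotic.

On arbitrary graphs, Theorem 3.3 removes randomness but saves a smaller power of $\log n$ than the randomized algorithm of [2]. We do not treat fermions or produce their compact description of the Gibbs state. For non-stoquastic models with $b$ a large polynomial in $n$, we do not obtain time $2^{O(n)}$ in polynomial space.
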